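\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\done}{\hfill$\square$}

\title{\LARGE \bf
Partial stabilization along all trajectories\\ by an arbitrarily small redefinition of the output}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The stabilization of a part $y$ of the state of a control-affine system on $\R^n$ along arbitrary curves is studied by means of output redefinition. Suppose that the control vector fields are independent, their Lie algebra has constant rank and spans the $y$-directions uniformly, and the drift is bounded. We prove that $y$ is then a uniform limit of outputs of relative degree one. The resulting smooth tracking feedback is static if there are at least $\max\{3,\dim y\}$ inputs, and uses additional integrators otherwise. For autonomous systems with at least three independent bracket-generating inputs, we give necessary and sufficient conditions for the existence of a globally minimum-phase output. If the equilibria form a smooth graph over $y$ and have stabilizable linearizations, such an output exists arbitrarily close to $y$, whatever the zero dynamics of $y$ may be. For the same class of systems, we characterize the models that can be obtained, with an arbitrarily small error, by feedback and a near-identity change of coordinates. The criterion involves only the equilibrium sets and a homotopy class. It fails for two inputs in dimension three.
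\end{abstract}

\section{Introduction}

In many tracking tasks only some of the state variables are prescribed, and the reference curve is chosen with no regard to the constraints of the plant. The first feature leads to partial stability theory~\cite{Vor}. The second means that an underactuated system can in general follow the curve only approximately. These two features were brought together by Grushkovskaya, Vasylieva, and Zuyev~\cite{GVZ}, following the study of constant references in~\cite{GZ}. They split the state as $x=(y,z)$ and assume that the control vector fields and their first-order Lie brackets span the $y$-directions. A sampled feedback, oscillating rapidly in time, is then used to steer $y$ to a $p$-neighborhood of a Lipschitz curve. The behavior of $z$ is not prescribed.

For some vehicles there is a different solution. A point placed slightly ahead of the axle of a wheeled robot can be moved in every direction of the plane, so it tracks any curve under a static feedback~\cite{ACB}. The vehicle considered in~\cite{GVZ} also has such a look-ahead point. This suggests asking whether the variables $y$ can \emph{always} be replaced by nearby ones for which every curve is feasible. The closest general result is the transverse function method of Morin and Samson~\cite{MS01,MS03}. It is local for general vector fields and global on Lie groups. For $n$ states and $m$ inputs, it adds at least $n-m$ states to the controller.

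Once $y$ follows the reference, the variables $z$ are governed by the zero dynamics~\cite{Isi}, whose instability is a classical limitation on tracking accuracy~\cite{AHK}. Output redefinition is a standard remedy. The methods of~\cite{HSK,HSM} neglect terms that are small in a suitable sense. Those of~\cite{GH,NK} construct a minimum-phase output near an equilibrium, and in~\cite{NK} it agrees with the original output in steady state. They do not give an output that is uniformly close to the original one on the whole state space.

Both questions are related to feedback equivalence. Exact linearization requires involutivity conditions~\cite{JR}, which generic systems violate, and allowing homeomorphisms as changes of coordinates does not essentially help~\cite{BP}. Approximate linearization has been developed up to a finite order at a point~\cite{Kre}, or with a residual controlled by the defect of involutivity~\cite{BH,Vra}.

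This paper shows that, with three or more inputs, non-involutivity can be used to remove these obstacles. The results are global on $\R^n$ and assume linearly independent control vector fields.
\begin{itemize}
\item[-] Suppose that their Lie algebra has constant rank and satisfies a uniform partial rank condition, with brackets of any length, and that the drift is bounded. Then $y$ is arbitrarily close to an output of relative degree one, and the closed-loop solutions exist for all times (Theorem~1). No controller states are needed if $m\ge\max\{3,\dim y\}$.
\item[-] For autonomous systems with $m\ge3$ bracket-generating inputs, the existence of a globally minimum-phase output depends only on the equilibrium set and the linearizations along it. If this set is a smooth graph over $y$ and the linearizations are stabilizable, the output can be taken arbitrarily close to $y$ (Theorem~2).
\item[-] For the same class, approximate feedback equivalence is decided by a topological criterion (Theorem~3). In particular, such a system is linearizable with an arbitrarily small error on a fixed neighborhood of any equilibrium with controllable linearization.
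\end{itemize}
The common source of these results is Theorem~4. It shows that feedback and near-identity changes of coordinates can imitate pointwise linear transformations of the velocities, the drift included.

The paper is organized as follows. Section~II fixes the notation and states the problems. The results are formulated in Section~III and illustrated in Section~IV. All proofs are collected in the Appendix.

\section{Preliminaries}
\subsection{Notations and definitions}
We deal with systems
\begin{equation}\label{sys}
\dot x=f_0(t,x)+F(x)u,\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
where the columns $f_1,\dots,f_m$ of $F$ are smooth ($C^\infty$) vector fields. The state is split as $x=(y,z)$ with $y\in\R^{n_1}$, $z\in\R^{n_2}$, and $\pi$ is the projection onto $y$. Put $\Delta(x)=\im F(x)$. Let $L(x)$ be the span at $x$ of $f_1,\dots,f_m$ and all their iterated Lie brackets. The drift $f_0$ does not enter these brackets. The inputs are \emph{bracket-generating} if $L(x)=\R^n$ for all $x$.

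We write $D\Phi$ for the Jacobian matrix, $Ws$ for the derivative of a function $s$ along a vector field $W$, and $\mathbb T^d$ for the flat torus. For a matrix $F$ of full column rank, $F^+=(F^TF)^{-1}F^T$. A \emph{tolerance} is a positive continuous function on the state space.

Let~\eqref{sys} be autonomous, with $\operatorname{rank}F\equiv m<n$. Choose a smooth $(n-m)\times n$ matrix $N(x)$ with orthonormal rows and $NF=0$, and put
\begin{equation}\label{nu}
\nu(x)=N(x)f_0(x),\qquad \cE=\{x:\nu(x)=0\}.
\end{equation}
Thus $\cE$ is the set of equilibria. For $x\in\cE$ there is a unique $u^0$ with $f_0(x)+F(x)u^0=0$. The \emph{linearization} at $x$ is the pair $\big(D(f_0+Fu^0)(x),F(x)\big)$.

\begin{definition}
A smooth map $\hat y:\R^n\to\R^m$ is a \emph{minimum-phase output} of an autonomous system~\eqref{sys} if it has the following properties. The matrix $D\hat y\,F$ is invertible everywhere. There is a map $\hat z$ such that $(\hat y,\hat z)$ is a diffeomorphism of $\R^n$. Finally, in the normal form
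\begin{equation}\label{nf}
\dot{\hat y}=w,\qquad \dot{\hat z}=q(\hat y,\hat z)+Q(\hat y,\hat z)w,
\end{equation}
obtained by taking $w=D\hat y\,(f_0+Fu)$ as the input, the point $\hat z=0$ is globally exponentially stable for $\dot{\hat z}=q(c,\hat z)$ for each $c\in\R^m$.
\end{definition}

\begin{definition}
An autonomous system~\eqref{sys} is \emph{reducible} to a smooth system $\dot\xi=f_0'(\xi)+F'(\xi)v$, with $\xi\in\R^n$, $v\in\R^m$, if the following holds for every tolerance $\varepsilon$. There are a diffeomorphism $\Phi$ with $\|\Phi(x)-x\|<\varepsilon(x)$ and a smooth feedback $u=a(x)+b(x)v$, $\det b\ne0$, such that $\xi=\Phi(x)$ satisfies
$$
\dot\xi=f_0'(\xi)+F'(\xi)v+r_0(\xi)+r(\xi)v,\quad \|r_0\|+\|r\|<\varepsilon .
$$
\end{definition}

\subsection{Problem statement}
The goal in~\cite{GVZ} is to stabilize the tubes $\{\|y-y^*(t)\|<p\}$ around a curve $y^*$. These round tubes cannot be made invariant in general. Indeed, suppose that at a boundary point all $f_k$ are tangent to the boundary and $\pi f_0-\dot y^*$ points outwards. Then the solution leaves the tube under any bounded control. We therefore allow the tube to be slightly deformed, and we ask for one deformation that serves all curves.

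{\bf Problem~1.} \emph{Given $p>0$, find a smooth output $\hat y$ with $\|\hat y-y\|<p$ and a feedback under which $\dot{\hat y}=w$, where $w$ is a new input, and the solutions exist for all future times.}

{\bf Problem~2.} \emph{Decide when $\hat y$ can be chosen minimum-phase.}

{\bf Problem~3.} \emph{Describe all systems to which~\eqref{sys} is reducible.}

\section{Main results}

\begin{assumption}
System~\eqref{sys} has the following properties.
\begin{itemize}
\item[A1.1)] $\operatorname{rank}F(x)=m$ for all $x$, and $\dim L(x)$ is constant.
\item[A1.2)] There is a smooth $n\times n_1$ matrix $R(x)$ with columns in $L(x)$ and $\pi R=I$.
\item[A1.3)] The drift $f_0$ is continuous, and locally Lipschitz in $x$. Both $R$ and $f_0$ are bounded, uniformly in $t\ge 0$, on $Y\times\R^{n_2}$ for each compact $Y\subset\R^{n_1}$.
\end{itemize}
\end{assumption}

Condition A1.2) is the partial rank condition of~\cite{GZ,GVZ}, with brackets of any length. For bracket-generating inputs one can take $R=(I,0)^T$. Some uniformity, as in A1.3), is indispensable: the system $\dot y=u/(1+z^2)$, $\dot z=u$ satisfies A1.1) and A1.2), but preserves $y-\arctan z$.

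Put
$$
d=\max\{0,\ n_1-m,\ 3-m\},
$$
and let $\theta\in\mathbb T^d$ be the state of the controller. It is absent if $d=0$.

\begin{theorem}
Let Assumption~1 hold and $p>0$. Then there are a smooth map $\hat y(x,\theta)$ with $\|\hat y-y\|<p$ and smooth matrices $K_0(x,\theta)$, $K_1(x,\theta)$ such that the feedback
\begin{equation}\label{fb}
(u,\dot\theta)=K_0f_0(t,x)+K_1w
\end{equation}
gives $\dot{\hat y}=w$. Moreover:
\begin{itemize}
\item[i)] For every locally absolutely continuous curve $y^*$, every $\lambda>0$, and $w=\dot y^*-\lambda(\hat y-y^*)$, all solutions exist on $[t_0,\infty)$. The family of sets $\{\hat y=y^*(t)\}$ is invariant, $\|\hat y-y^*\|$ decays with rate $\lambda$, and
$$
\|y(t)-y^*(t)\|\le p+\big(\|y(t_0)-y^*(t_0)\|+p\big)e^{-\lambda(t-t_0)}.
$$
\item[ii)] If the inputs are bracket-generating, one can arrange in addition that $\|\dot{\hat z}\|\le p\,(\|w\|+\|f_0\|)$ for a smooth map $\hat z(x,\theta)$ with $\|\hat z-z\|<p$.
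\end{itemize}
\end{theorem}

\begin{remark}
The derivative of an $n_1$-dimensional output can be assigned only if $m+d\ge n_1$. Hence $d$ is the least possible number of controller states whenever $\max\{m,n_1\}\ge3$. The feedback~\eqref{fb} involves no sampling, and $K_0,K_1$ do not depend on the curve or its speed. On the other hand, it uses $f_0$ and $\dot y^*$, while the explicit controller of~\cite{GVZ} uses neither and does not need A1.1).
\end{remark}

We turn to Problems~2 and~3. Here the drift need not be bounded.

\begin{assumption}
The drift $f_0=f_0(x)$ is smooth, $3\le m<n$, $\operatorname{rank}F\equiv m$, and the inputs are bracket-generating.
\end{assumption}

The last property is generic~\cite{Lob}.

\begin{theorem}
Under Assumption~2, system~\eqref{sys} has a minimum-phase output if and only if
\begin{itemize}
\item[a)] some diffeomorphism of $\R^n$ maps $\cE$ onto an $m$-dimensional linear subspace, and
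\item[b)] the linearization at each point of $\cE$ is stabilizable.
\end{itemize}
Suppose that b) holds, $n_1=m$, and $\cE=\{z=\zeta(y)\}$ with a smooth $\zeta$. Then, for all $p,\lambda>0$, there is a minimum-phase output $\hat y$ such that
$$
\|\hat y-y\|<p\ \text{ on }\R^n,\qquad \hat y=y\ \text{ on }\cE.
$$
The coordinate $\hat z$ can be chosen so that $\|\hat z-z+\zeta(y)\|<p$ and every solution of~\eqref{nf} satisfies
\begin{equation}\label{iss}
\begin{aligned}
\|\hat z(t)\|\le{}& p+e^{-\lambda(t-t_0)}\|\hat z(t_0)\|\\
&+p\int_{t_0}^te^{-\lambda(t-\tau)}\|w(\tau)\|\,d\tau .
\end{aligned}
\end{equation}
\end{theorem}

No assumption is made on the relative degree or the zero dynamics of $y$. With $w=\dot y^*-\lambda(\hat y-y^*)$, we obtain a smooth static feedback that tracks every bounded Lipschitz curve with asymptotic error at most $p$ and keeps the whole state bounded. For a constant reference, $y$ converges exactly to $y^*$: in this case $w$ decays exponentially, the solution is bounded, and its limit set lies in $\{\hat y=y^*\}$, where the only compact invariant set is the equilibrium.

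In the next theorem, $\nu'$ and $\cE'$ are defined for $(f_0',F')$ as in~\eqref{nu}.

\begin{theorem}
Let Assumption~2 hold, and let $(f_0',F')$ be a smooth system on $\R^n$ with $m$ independent inputs. System~\eqref{sys} is reducible to $(f_0',F')$ if and only if
\begin{itemize}
\item[a)] $\cE\subset\cE'$, and
\item[b)] on each closed set $C\subset\R^n$ disjoint from $\cE'$, the map $\nu$ is homotopic, through maps $C\to\R^{n-m}\setminus\{0\}$, either to $\nu'$ or to $\nu'$ followed by a reflection.
\end{itemize}
\end{theorem}

\begin{corollary}
Let Assumption~2 and condition~a) of Theorem~2 hold, and let $\operatorname{rank}D\nu=n-m$ at some point of $\cE$. Then, for any controllable linear system with $n$ states and $m$ independent inputs, there are global coordinates in which~\eqref{sys} is reducible to it. Under Assumption~2 alone, the same holds for the restriction of~\eqref{sys} to a suitable neighborhood of any equilibrium with controllable linearization.
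\end{corollary}

The neighborhood in Corollary~1 does not depend on the tolerance.

\begin{remark}\label{two}
Theorem~3 is false for $m=2$, $n=3$. The system $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_1u_2$ is not reducible to $\dot x_1=v_1$, $\dot x_2=v_2$, $\dot x_3=-x_1v_2$, although $\cE=\cE'=\R^3$. This is proved at the end of the Appendix.
\end{remark}

Theorems~1--3 rest on the following observation. Under the feedback $u=v+K(x)(f_0+Fv)$, the variable $\xi=\Phi(x)$ satisfies
\begin{equation}\label{P}
\dot\xi=P(x)\big(f_0+Fv\big),\qquad P=D\Phi\,(I+FK).
\end{equation}
The next theorem says that $P$ is essentially arbitrary in the directions of the Lie algebra. It needs no constant rank assumptions, and it also holds on $\R^{n}\times\mathbb T^d$.

\begin{theorem}
Suppose that $\dim\Delta(x)\ge3$ for all $x$. Let $G_t(x)$, $t\in[0,1]$, be a smooth family of invertible matrices such that $G_0=I$ and the columns of $G_t(x)-I$ lie in $L(x)$. Then, for every tolerance $\varepsilon$, there are a diffeomorphism $\Phi$ and a smooth matrix $K$ such that $I+FK$ is invertible and
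$$
\|\Phi(x)-x\|+\|D\Phi(x)(I+F(x)K(x))-G_1(x)\|<\varepsilon(x).
$$
If all $G_t$ equal $I$ outside a closed set $S$, and $O$ is an open set containing $S$, one can take $\Phi=\mathrm{id}$ and $K=0$ outside $O$.
\end{theorem}

\begin{remark}
The map $\Phi$ is built from rapid oscillations in space. Its derivatives and the feedback gains are large when $\varepsilon$ is small, and we do not estimate them. The errors in Definition~2 are measured in the new coordinates, where the controller is designed.
\end{remark}

\section{Case studies}
\subsection{An autonomous underwater vehicle model}
Write $c_i=\cos x_i$ and $s_i=\sin x_i$. The vehicle of~\cite{GVZ} has the form~\eqref{sys} with
$$
\begin{aligned}
f_0&=(0,0,0,\omega_1(t),0,0)^T,\\
f_1&=(c_5c_6,\ c_5s_6,\ -s_5,\ 0,0,0)^T,\\
f_2&=(0,0,0,\ s_4\tan x_5,\ c_4,\ s_4/c_5)^T,\\
f_3&=(0,0,0,\ c_4\tan x_5,\ -s_4,\ c_4/c_5)^T .
\end{aligned}
$$
Here $(x_1,x_2,x_3)$ is the position, $(x_4,x_5,x_6)$ are the Euler angles, $|x_5|<\pi/2$, and $\omega_1$ is a bounded continuous roll rate that cannot be controlled. With $\tan x_5$ as the fifth coordinate, the state space is $\R^6$. The fields $f_1$, $[f_1,f_2]$, $[f_1,f_3]$ form an orthonormal basis of the translations, and $[f_2,f_3]=\partial/\partial x_4$. So the inputs are bracket-generating, and Assumption~1 holds for every choice of $y$ among the coordinates.

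For $y=(x_1,x_2,x_3)$, the look-ahead point $\hat y=y+p\,\pi f_1$ lies at distance $p$ from $y$. It satisfies
$$
D\hat y\,F=\big(\pi f_1,\ -p\,\pi[f_1,f_2],\ -p\,\pi[f_1,f_3]\big),
$$
and the determinant of this matrix is $p^2$.

Now take $y=(x_2,x_3,x_4)$: the lateral position, the depth, and the roll angle. None of them is actuated at $x=0$, since $\pi F(0)=0$. Nevertheless, Theorem~1 applies with $d=0$. It gives a smooth static feedback under which these three variables follow any absolutely continuous curve with asymptotic error at most $p$. By~ii), the other three coordinates stay nearly constant on a given time interval if $p$ is small. Tracking $4$, $5$, or $6$ coordinates takes $1$, $2$, or $3$ controller states, respectively.

\subsection{A non-minimum phase system}
Consider
$$
\dot y=u\in\R^3,\qquad \dot z=z-y_1+\kappa\,y_1u_2 ,
$$
where $\kappa$ is a constant. The zero dynamics $\dot z=z-y_1$ is unstable, and $\cE=\{z=y_1\}$. The only nonzero eigenvalue of the linearization at a point of $\cE$ is $1$. Its left eigenvector $(-1,0,0,1)$ does not annihilate $f_1$, so the linearization is stabilizable.

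For $\kappa\ne0$ we have $[f_1,f_2]=\kappa\,\partial/\partial z$. By Theorem~2, there are minimum-phase outputs arbitrarily close to $y$.

For $\kappa=0$, no minimum-phase output satisfies $\|\hat y-y\|<p$, however large $p$ is. Indeed, by Brouwer's theorem there would be a state with $\hat y=0$ and $z=2p$. Holding $\hat y=0$ from this state gives $\dot z>z-p$, so that $z\to\infty$. Thus an arbitrarily weak non-involutivity removes the non-minimum phase obstruction.

\section{Conclusion}
Under Assumption~1, look-ahead outputs always exist, and they need no controller states if $m\ge\max\{3,n_1\}$. Under Assumption~2, the existence of a minimum-phase output and reducibility to a given model are determined by steady-state and topological data. Three matters are not treated here: bounds on the feedback gains in terms of $p$, Problems~2 and~3 for two inputs beyond Remark~\ref{two}, and the case of involutive inputs, which includes force-controlled mechanical systems.

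\appendix

The averaging in Lemmas~1 and~2 adapts the generation of Lie brackets by fast oscillations~\cite{KJ,Liu}, with a state coordinate in the role of time. The reduction to rank-one steps is borrowed from convex integration~\cite{Gro}. Lemma~3 is related in spirit to the genericity of regular horizontal curves used in~\cite{PS,Bho}.

\subsection{Proof of Theorem~4}
Let $\cD$ be the set of locally defined fields $Fa$ with smooth $a$. A \emph{transformation} is a pair $(\Phi,P)$ consisting of a diffeomorphism and a smooth invertible matrix function. It is denoted simply by $P$. Transformations are multiplied by the rule
$$
(\Phi_2,P_2)(\Phi_1,P_1)=\big(\Phi_2\circ\Phi_1,\ (P_2\circ\Phi_1)P_1\big),
$$
and act on vector fields by $P\cdot f=(Pf)\circ\Phi^{-1}$. A matrix function $G$ is identified with $(\mathrm{id},G)$. For a diffeomorphism $\Psi$ we put $\Psi_*=(\Psi,D\Psi)$.

Let $U$ be a bounded open set. We call $P$ \emph{$F$-admissible in $U$} if $P=D\Phi(I+FK)$, where $\Phi=\mathrm{id}$ and $K=0$ outside a compact subset of $U$. Let $\cC(F,U)$ be the set of transformations that are uniform limits, in both components, of such transformations. It has the following properties.
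\begin{itemize}
\item[C1)] $\cC(F,U)$ is closed under uniform limits. It is also closed under left multiplication by $\Psi_*$ and right multiplication by an invertible $I+FK$, if $\Psi$ and $K$ are compactly supported in $U$.
\item[C2)] If $U_i\subset U$ are finitely many disjoint open sets and $P_i\in\cC(F,U_i)$, then the product of the $P_i$ is in $\cC(F,U)$.
\item[C3)] Let $P$ be $F$-admissible in $U$. Then $P\cdot F$ has rank at least~$3$, the span of its Lie algebra at $\Phi(x)$ is $P(x)L(x)$, and $\cC(P\cdot F,U)\,P\subset\cC(F,U)$.
\end{itemize}
The first two are immediate. For C3), note that $PF=D\Phi\,F(I+KF)$, where $I+KF$ is invertible, and that $I+FK$ preserves $L$. If $P'=D\Phi'(I+(P\cdot F)K')$, then $P'P$ has the matrix
$$
D(\Phi'\circ\Phi)\,(I+FK)\big(I+F(K'\circ\Phi)P\big),
$$
so it is $F$-admissible.

In Lemmas~1 and~2, $s$ is one of the coordinates of a chart containing $\overline U$, and the computations are made in this chart. A field $W$ is \emph{vertical} if $Ws=0$. We write $T_W=I+W\,ds$, and $\langle\cdot\rangle$ for the mean over a period.

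\begin{lemma}
Let $b(\vartheta,x)$ and $c(\vartheta,x)$ be smooth vertical fields that are $2\pi$-periodic in $\vartheta$ and vanish for $x$ outside a compact subset of $U$. Let $\langle b\rangle=0$, and define $B$ by $\partial_\vartheta B=b$, $\langle B\rangle=0$. Put
$$
W_j=j\,b(j^2s,x)+c(j^2s,x),\qquad \overline W=\langle c+D_xb\,B\rangle .
$$
Then, for large $j$, there are diffeomorphisms $\varphi_j$, compactly supported in $U$, such that $(\varphi_j^{-1})_*T_{W_j}\to T_{\overline W}$ uniformly. If $b=0$, then $\|D\varphi_j^{-1}\|\le2+\sup\|c-\overline W\|$ for large $j$.
\end{lemma}

{\em Proof.} Define $C$ by $\partial_\vartheta C=c+D_xb\,B-\overline W$ and $\langle C\rangle=0$. Set
$$
\varphi_j(x)=x+j^{-1}B(j^2s,x)+j^{-2}C(j^2s,x).
$$
This map preserves each hyperplane $s=\mathrm{const}$, and on it differs from the identity by $O(1/j)$ in the $C^1$ norm. Hence it is a diffeomorphism for large $j$. On vertical vectors, $D\varphi_j$ and its inverse equal $I+O(1/j)$, while $T_{W_j}$ and $T_{\overline W}$ equal $I$.

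Next, by Taylor's formula, both $D\varphi_j(\partial_s+\overline W)$ and $(\partial_s+W_j)\circ\varphi_j$ are equal to
$$
\partial_s+jb+c+D_xb\,B+O(1/j),
$$
with vertical remainders. Therefore
$$
(D\varphi_j)^{-1}(T_{W_j}\circ\varphi_j)=T_{\overline W}+O(1/j),
$$
which is the first assertion. If $b=0$, then $D\varphi_j=I+(c-\overline W)ds+O(j^{-2})$. The square of $(c-\overline W)ds$ is zero, and the second assertion follows. \done

\begin{lemma}
Let $W$ be a linear combination of vertical fields from $\cD$, defined on $U$, and of their iterated brackets. Then $T_{\chi W}\in\cC(F,U)$ for every $\chi\in C_c^\infty(U)$.
\end{lemma}

{\em Proof.} Let $\mathcal W$ be the set of vertical fields $V$ with compact support in $U$ and $T_V\in\cC(F,U)$. Let $\mathcal V_1$ consist of the vertical fields $Fa$ with $a$ compactly supported in $U$, and put
$$
\mathcal V_{l+1}=\mathcal V_l+\operatorname{span}[\mathcal V_l,\mathcal V_l].
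$$
These spaces are $C^\infty(U)$-modules, because $h[a_1,a_2]=[ha_1,a_2]+(a_2h)a_1$. Multiplying the entries of the brackets by a cut-off function equal to $1$ near $\supp\chi$, we see that $\chi W\in\mathcal V_l$ for some $l$. Also $\mathcal V_1\subset\mathcal W$, since $T_{Fa}=I+F(a\,ds)$.

Suppose that $V+\mathcal V_l\subset\mathcal W$, and let $a_0,a_1,a_2\in\mathcal V_l$. Apply Lemma~1 with
$$
b=\sqrt2\,(a_1\cos\vartheta+a_2\sin\vartheta),\qquad c=V+a_0 .
$$
Then $W_j\in V+\mathcal V_l$ and $\overline W=V+a_0+[a_1,a_2]$. By C1), we get $V+[a_1,a_2]+\mathcal V_l\subset\mathcal W$. Starting from $V=0$ and repeating this step shows that $\mathcal V_l\subset\mathcal W$ implies $\mathcal V_{l+1}\subset\mathcal W$. \done

The vertical fields from $\cD$ need not generate all vertical directions in $L$. The next lemma shows that they do so after the level sets of $s$ are bent. This is the only place where three inputs are used.

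\begin{lemma}
Let $s$ be a linear function such that $ds$ does not vanish on $\Delta(x^0)$. Then there is a smooth function $s'$ near $x^0$, with $ds'(x^0)=ds$, such that the fields from $\cD$ annihilating $s'$, together with their iterated brackets, span $L(x^0)\cap\ker ds$ at $x^0$.
\end{lemma}

{\em Proof.} Since $\dim\Delta(x^0)\ge3$, there are affine functions $\xi_1,\xi_2$, vanishing at $x^0$, such that the differential of $(s,\xi_1,\xi_2)$ maps $\Delta(x^0)$ onto $\R^3$. Near $x^0$, choose $e_0,e_1,e_2\in\cD$ that project to $\partial_s,\partial_{\xi_1},\partial_{\xi_2}$. Subtract combinations of them from the $f_k$ to obtain fields $v_1,\dots,v_m$ that annihilate $s,\xi_1,\xi_2$. The fields $e_i,v_k$ generate the module $\cD$.

Let $\mathfrak f$ be the free Lie algebra on the letters $e_i,v_k$, graded by length. Let $\mathfrak j$ be the ideal spanned by the $v_k$ and all brackets of length at least~$2$. As vector fields, the elements of $\mathfrak j$ annihilate $s,\xi_1,\xi_2$. If $V$ is the span of their values at $x^0$, then
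$$
L(x^0)\cap\ker ds=V\oplus\operatorname{span}\{e_1(x^0),e_2(x^0)\}.
$$
Fix $r\ge2$ such that $V$ is spanned by elements of length at most $r$. Let $\mathfrak f_{>r}$ be the span of the longer brackets.

Put
$$
g(\xi)=e^{\xi_1}+e^{\xi_2}+e^{\sqrt2\xi_1}-3-(1+\sqrt2)\xi_1-\xi_2 ,
$$
and $g_i=\partial g/\partial\xi_i$. The functions $g,g_1,g_2$ vanish at $0$. The three exponentials are affine functions of $\xi_1,\xi_2,g,g_1,g_2$. Since $\xi_1,\xi_2$ and these exponentials are algebraically independent, so are $\xi_1,\xi_2,g,g_1,g_2$.

Let $\mathcal A$ be the ring of analytic functions of $\xi\in\R^2$. Let $\mathfrak f$ act on $\mathcal A$ so that $e_1,e_2$ act as $\partial_{\xi_1},\partial_{\xi_2}$, while $e_0$ and $\mathfrak j$ act as zero. Then $\mathcal A\otimes\mathfrak f$ is a real Lie algebra with the bracket
$$
[a\,X,\,b\,Y]=ab\,[X,Y]+a(Xb)\,Y-b(Ya)\,X .
$$
Let $\mathfrak h$ be its subalgebra generated by the $v_k$ and
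$$
E_i=e_i+g_ie_0,\qquad i=1,2.
$$
Put $\mathfrak h'=\mathfrak h\cap(\mathcal A\otimes\mathfrak j)$. The bracket is $\mathcal A$-bilinear on $\mathcal A\otimes\mathfrak j$, so the values of the elements of $\mathfrak h'$ at $\xi=0$ form a subalgebra $\mathfrak h_0\subset\mathfrak j$. We claim that
\begin{equation}\label{claim}
\mathfrak h_0+\mathfrak f_{>r}=\mathfrak j .
\end{equation}

The algebra $\mathfrak j/\mathfrak f_{>r}$ is nilpotent, so it suffices to show that $\mathfrak h_0$ maps onto $\mathfrak a=\mathfrak j/([\mathfrak j,\mathfrak j]+\mathfrak f_{>r})$. On $\mathfrak a$, the operators $\tau_i=\operatorname{ad}e_i$, $i=0,1,2$, commute and are nilpotent. Moreover, $\mathfrak a$ is spanned by the monomials in $\tau_0,\tau_1,\tau_2$ applied to the $v_k$ and the $[e_i,e_l]$.

Put $\Theta=g\tau_0+\xi_1\tau_1+\xi_2\tau_2$. For $X\in\mathcal A\otimes\mathfrak j$, the identity
$$
\partial_{\xi_i}(e^{\Theta}X)=e^{\Theta}(\partial_{\xi_i}+\tau_i+g_i\tau_0)X=e^{\Theta}[E_i,X]
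$$
holds in $\mathcal A\otimes\mathfrak a$. Suppose that a linear form $\ell$ on $\mathfrak a$ annihilates the image of $\mathfrak h_0$. For $X\in\mathfrak h'$, the identity shows that all derivatives of $\ell(e^\Theta X)$ vanish at $0$. By analyticity, $\ell(e^\Theta X)\equiv0$. We apply this to $X=v_k$ and to
$$
X=[E_1,E_2]=[e_1,e_2]+g_2[e_1,e_0]+g_1[e_0,e_2].
$$
The resulting relations are polynomial in $\xi_1,\xi_2,g,g_1,g_2$, so all their coefficients vanish. Up to nonzero factors, these coefficients are the values of $\ell$ on the spanning set of $\mathfrak a$ described above. Hence $\ell=0$, and~\eqref{claim} is proved.

Finally, for $\delta>0$ put $s'=s-\delta g(\xi/\delta)$, so that $ds'(x^0)=ds$. To an element $aX$, with $X$ of length $l$, assign the vector field $a(\xi/\delta)\,\delta^lX$. This defines a Lie algebra homomorphism. It sends $E_1,E_2,v_k$ to fields from $\cD$ that annihilate $s'$, and the images of $E_1,E_2$ take the values $\delta e_1(x^0),\delta e_2(x^0)$ at $x^0$.

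Let $X\in\mathfrak j$ have length $l\le r$. By~\eqref{claim}, some element of $\mathfrak h'$ is sent to a field whose value at $x^0$ lies in $V$ and equals $\delta^l\big(X(x^0)+O(\delta)\big)$. For small $\delta$, these values span $V$. \done

\begin{lemma}
Let $U$ be a coordinate ball, $s$ a linear function, and $W$ a smooth field with compact support in $U$ and $W(x)\in L(x)$. Suppose that $1+Ws>0$, and that $ds$ does not vanish on $\Delta(x)$ for $x\in\supp W$. Then $T_W\in\cC(F,U)$.
\end{lemma}

{\em Proof.} Choose $X=Fa$, with $a$ compactly supported in $U$, such that $Xs=1$ on $\supp W$. Put $h=Ws$. The field $\widetilde W=(W-hX)/(1+h)$ is vertical, and $T_W=T_{\widetilde W}(I+hX\,ds)$. By C1), we may thus assume that $W$ is vertical.

Fix $\eta>0$. For each $x^0\in\supp W$, Lemma~3 gives a function $s'$ and a field $W'$ with $W'(x^0)=W(x^0)$, where $W'$ is a linear combination of fields from $\cD$ annihilating $s'$ and of their brackets. Choose a ball in $U$ around $x^0$ on which $s'$ is a coordinate and
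$$
\|W'ds'-W\,ds\|<\eta.
$$
Let $\{\chi_k\}_{k\in\mathbb Z^n}$ be a partition of unity subordinate to the open cubes $\rho k+(-\rho,\rho)^n$. For small $\rho$, the closure of each cube meeting $\supp W$ lies in one of these balls. Denote the corresponding data by $W_k'$, $s_k'$, and discard the other cubes.

Distinct cubes with the same class $[k]\in(\mathbb Z/2)^n$ are disjoint. Fix, independently of $\eta$, smooth $2\pi$-periodic functions $\beta_{[k]}\ge0$, one for each class, with mean $1$ and pairwise disjoint supports. Apply Lemma~1 with $b=0$ and
$$
c(\vartheta,x)=\sum_k\beta_{[k]}(\vartheta)\chi_k(x)W(x),
$$
so that $\overline W=W$. For each $j$, the functions $\psi_k=\beta_{[k]}(j^2s)\chi_k$ have pairwise disjoint compact supports. Lemma~2, applied in disjoint neighborhoods of these supports, and C2) give
$$
T_j'=I+\sum_k\psi_kW_k'\,ds_k'\in\cC(F,U).
$$
Furthermore, $\|T_j'-T_{W_j}\|\le\eta\max\beta_{[k]}$. By Lemma~1, for large $j$ the element $(\varphi_j^{-1})_*T_j'$ of $\cC(F,U)$ lies within $M\eta$ of $T_W$, where $M$ does not depend on $\eta$. Now let $\eta\to0$. \done

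\begin{lemma}
Let $G_t$ be as in Theorem~4, with all $G_t$ equal to $I$ outside a compact set $S\subset U$. Then $G_1\in\cC(F,U)$.
\end{lemma}

{\em Proof.} The invertible matrix functions $H$ with $\im(H-I)\subset L$ form a group $\mathcal G$, and its elements preserve $L$.

We first show the following. Let $H\in\mathcal G\cap\cC(F,U)$. Let $W$ and $s$ be as in Lemma~4 for some ball in $U$, but with $\Delta$ replaced by $H\Delta$. Then
\begin{equation}\label{step}
T_WH\in\cC(F,U).
\end{equation}
Indeed, let $P_j\to H$ be $F$-admissible in $U$. Put $F_j=P_j\cdot F$ and $W_j=P_j\cdot(H^{-1}W)$. Then $F_j\to HF$ and $W_j\to W$ uniformly, and $\supp W_j$ lies in any given neighborhood of $\supp W$ for large $j$. By C3), $W_j$ takes values in the span of the Lie algebra of $F_j$. So Lemma~4 applies to $F_j$ and $W_j$ for large $j$. By C3) again, $T_{W_j}P_j\in\cC(F,U)$, and~\eqref{step} follows in the limit.

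The set of $t$ with $G_t\in\cC(F,U)$ is closed and contains $0$. It remains to show that it is open. Let $t_0$ belong to it. Cover $S$ by finitely many closed balls in $U$, each equipped with a basis of constant covectors none of which vanishes on $G_{t_0}\Delta$ at any point of the ball. With these bases and a partition of unity, write
$$
G_tG_{t_0}^{-1}=I+\sum_{i=1}^{l}Z_i\,ds_i .
$$
Here $Z_i$ takes values in $L$, is supported inside the ball associated with $ds_i$, and tends to zero as $t\to t_0$.

Let $H_i=I+Z_1ds_1+\dots+Z_ids_i$ and $H_0=I$. For $t$ close to $t_0$ we have $H_i\in\mathcal G$ and $H_i=H_{i-1}T_i$, where $T_i=I+(H_{i-1}^{-1}Z_i)\,ds_i$. Hence
$$
G_t=T_1T_2\cdots T_l\,G_{t_0}.
$$
All $T_i$ are close to $I$, so~\eqref{step} applies successively to $T_l,\dots,T_1$. Thus $G_t\in\cC(F,U)$. \done

{\em End of the proof of Theorem~4.} Let $\varrho(x)$ be the norm of the non-angular part of $x$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $0$ near the sets $\varrho=1,3,\dots$ and to $1$ near the sets $\varrho=2,4,\dots$ Put
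$$
G_t'(x)=G_{t\chi(x)}(x),\qquad G_t''=(G_t')^{-1}G_t .
$$
Each of these two families splits into pieces that are compactly supported in a locally finite collection of disjoint bounded open subsets of $O$.

Apply Lemma~5 to each piece of $G_t'$. This gives $P'=D\Phi'(I+FK')$ within any prescribed tolerance of $G_1'$. Choose it so that $P'G_1''$ is within $\varepsilon/2$ of $G_1$.

By C3), the family $\widetilde G_t=P'G_t''(P')^{-1}$ satisfies the hypotheses of the theorem for $P'\cdot F$. It splits into pieces in the same way. So Lemma~5 gives a transformation $P''$, admissible for $P'\cdot F$ on each piece, within any tolerance of $\widetilde G_1$. Choose it so that $P''P'$ is within $\varepsilon/2$ of $\widetilde G_1P'=P'G_1''$. By the product formula in C3), $P''P'$ has the required form. \done

\medskip
The following consequence of local uniform continuity is used below. Let $f$ be a continuous field, and let $P$ be given by Theorem~4 with a small enough tolerance. Then $P\cdot f-G_1f$ is smaller than any prescribed tolerance. It vanishes outside $O$.

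\subsection{Proof of Theorem~1}
Regard $(u,\dot\theta)$ as the input of a system on $\R^n\times\mathbb T^d$. Its input matrix $\bar F=\operatorname{diag}(F,I_d)$ has rank $m+d\ge\max\{3,n_1\}$, and its Lie algebra spans $\bar L=L\times\R^d$. Extend $f_0$ and $R$ by zero $\theta$-components. In case~ii), take $R=(I,0)^T$.

Let $F_1$ consist of the first $n_1$ columns of $\bar F$. Let $E_0$ be the orthogonal complement of $\im F_1$ in $\bar L$. Let $E_1=\bar L\cap\ker\pi$, and let $E_2$ be the orthogonal complement of $E_1$ in $\ker\pi$. These spaces have constant dimensions and depend only on $x\in\R^n$, so they form trivial bundles. Moreover,
$$
\bar L=\im F_1\oplus E_0=\im R\oplus E_1,\qquad \R^{n+d}=\bar L\oplus E_2 .
$$

Put $\mu=p/2$ and define $G(x)$ as follows. It is the identity on $E_2$. On $E_0$ it is $\mu$ times a smooth isometry onto $E_1$. Finally, $GF_1=RJ$, where $J=\operatorname{diag}(\pm1,1,\dots,1)$ is chosen so that $\det G>0$. In a trivialization of $\bar L$, the restriction of $G$ to $\bar L$ is a map from $\R^n$ to the matrices of positive determinant. It is therefore smoothly homotopic to $I$, and Theorem~4 applies with $G_1=G$.

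For a matrix $P$ close to $G$, put
$$
R_P=PF_1(\pi PF_1)^{-1},\qquad Q_P=(I-R_P\pi)P .
$$
Then $R_G=R$. If $a=a'+a_0+a_2$ with $a'\in\im F_1$, $a_0\in E_0$, $a_2\in E_2$, then $Q_Ga=Ga_0+a_2$. Here $a_2$ is the orthogonal projection of $a-R\pi a$ onto $E_2$, and $\|a_0\|\le\|a-a_2\|$. Consequently,
$$
\|Q_G\|\le(1+\mu)(2+\|R\|).
$$
In case~ii), $E_2=0$ and $\|Q_G\|\le\mu$.

Take $\Phi$ and $P=D\Phi(I+\bar FK)$ from Theorem~4 so that $\Phi$ is within $p$ of the identity, $\pi PF_1$ is invertible, and
$$
\|R_P-R\|+\|Q_P-Q_G\|<\mu .
$$
Let $\hat y$ and $\hat z$ be the $y$- and $z$-components of $\Phi$. Define~\eqref{fb} by
$$
\begin{aligned}
v&=(\pi PF_1)^{-1}(w-\pi Pf_0),\\
(u,\dot\theta)&=(v,0)+K(f_0+F_1v).
\end{aligned}
$$
By~\eqref{P},
\begin{equation}\label{cl}
\frac{d}{dt}\Phi(x,\theta)=R_Pw+Q_Pf_0 .
\end{equation}
Since $\pi R_P=I$ and $\pi Q_P=0$, we get $\dot{\hat y}=w$. The $z$-component of~\eqref{cl} gives~ii).

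For the input in~i), $\hat y-y^*$ decays exactly as $e^{-\lambda t}$, which gives the estimate. On a bounded time interval, $w$ is integrable and $y$ is bounded. By A1.3), the right-hand side of~\eqref{cl} is then bounded by an integrable function. So $\Phi(x,\theta)$, and hence $x$, cannot escape in finite time. \done

\subsection{Proof of Theorem~2}
If a minimum-phase output exists, then $\cE=\{q=0\}=\{\hat z=0\}$, which gives a). At a point $(c,0)$ we have $D_{\hat y}q=0$, and $D_{\hat z}q$ is Hurwitz. So the linearization of~\eqref{nf} is stabilized by $w=-(\hat y-c)$, which gives b).

The converse follows from the second part of the theorem, applied in the coordinates provided by a). We prove the second part in three steps. Replacing $z$ by $z-\zeta(y)$ and $f_0$ by $f_0-FF^+f_0$, we may assume that $\cE=\{z=0\}$ and $f_0=0$ on $\cE$.

{\em Step 1: the output near $\cE$.} Let $(A,B)$ be the linearization at $(y,0)$. Note that $A$ annihilates $\R^m\times\{0\}$. By b), the Riccati equation
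$$
A^T\Pi+\Pi A-\Pi BB^T\Pi+I=0
$$
has a unique positive definite solution $\Pi(y)$. It is smooth by the implicit function theorem, because $A-BB^T\Pi$ is Hurwitz.

The space $E(y)=\ker B^T\Pi$ is the $\Pi$-orthogonal complement of $\im B$, and
\begin{equation}\label{ric}
2e^T\Pi Ae=-\|e\|^2\quad\text{for }e\in E(y).
\end{equation}
In particular, $E(y)$ meets $\R^m\times\{0\}$ only at $0$. Hence $E(y)=\{(\Gamma(y)z,z)\}$ for a smooth matrix $\Gamma$.

Let $\{\psi_i\}$ be a locally finite partition of unity on $\R^m$ with compact supports. Let $\chi_0(z)$ be a cut-off function equal to $1$ near $0$, and put
$$
\sigma(y,z)=\sum_i\psi_i(y)\chi_0(z/\delta_i)\Gamma(y)z .
$$
For small enough $\delta_i>0$ we have $\|\sigma\|<p/2$ and $\|D_y\sigma\|<1/2$. Then $(y,z)\mapsto(y-\sigma,z)$ is a diffeomorphism. It fixes $\cE$ pointwise, and its differential there maps $E(y)$ onto $\{0\}\times\R^{n_2}$. We use it as a change of coordinates and keep the old notation.

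Now $\pi F$ is invertible near $\cE$. A regular feedback, defined near $\cE$, brings the system to the form
$$
\dot y=v,\qquad \dot z=q_0(y,z)+Q_0(y,z)v,\qquad q_0(y,0)=0 .
$$
The matrix $H=D_zq_0(y,0)$ represents the map $e\mapsto Ae$ on $E(y)$, followed by the projection onto $E(y)$ along $\im B$. Let $M(y)>0$ be the matrix of the form $\Pi$ on $E(y)$ in the coordinate $z$. By~\eqref{ric}, $2z^TMHz\le-\|z\|^2$. Hence
$$
z^TM(y)q_0(y,z)\le-\|z\|^2/4
$$
on a neighborhood $\Omega\subset\{\|z\|<p\}$ of $\cE$.

{\em Step 2: the model.} Let $\chi$ be smooth, with values in $[0,1]$, supported in $\Omega$, and equal to $1$ near $\cE$. Define the model $(f_0',F')$ by
$$
\begin{gathered}
\dot y=v,\qquad \dot z=q'+Q'v,\\
q'=\chi q_0-(1-\chi)\lambda z,\qquad Q'=\chi Q_0 .
\end{gathered}
$$
Then $z^TM(y)q'\le-\gamma(y)\|z\|^2$ for a positive continuous $\gamma$. In particular, $\cE'=\cE$.

For every neighborhood of $\cE$ there is a smooth homotopy $\rho_t(y,z)=\big(y,z/(1+t\,h(y,z))\big)$, with $h\ge0$ and $h=0$ near $\cE$, such that $\rho_1$ maps $\R^n$ into this neighborhood. Composing the coefficients of the feedback from Step~1 with such a map $\rho_1$, we obtain a regular feedback on $\R^n$ that is unchanged near $\cE$. After it is applied, the $n\times(m+1)$ matrices
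$$
X_0=(f_0,F),\qquad X_1=(f_0',F')
$$
coincide near $\cE$. Both have rank $m+1$ outside $\cE$.

Now take $\rho_t$ for a neighborhood on which $X_0=X_1$. Concatenate $X_0\circ\rho_t$ with $X_1\circ\rho_{1-t}$ and reparametrize smoothly. This gives a family $X_t$ of rank $m+1$ outside $\cE$ that does not depend on $t$ near $\cE$. Let $G_t$ solve
$$
\partial_tG_t=(\partial_tX_t)X_t^+G_t,\qquad G_0=I
$$
outside $\cE$. Then $G_t=I$ near $\cE$, so it extends smoothly to $\R^n$. By uniqueness of solutions, $G_tX_0=X_t$.

{\em Step 3: realization of the model.} Apply Theorem~4 with an open set $O$ whose closure is disjoint from $\cE$, and put $(\hat y,\hat z)=\Phi$. By~\eqref{P}, the transformed system coincides with the model outside $O$ and is arbitrarily close to it on $O$. In particular, $D\hat y\,F$ is invertible.

The coefficients $q,Q$ of the normal form~\eqref{nf} thus equal $q',Q'$ outside $O$. Since $\hat z\ne0$ on $\overline O$, we can arrange that $\Phi$ is within $p/2$ of the identity and
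$$
\|q-q'\|\le\min\Big\{\lambda p,\ \frac{\gamma(\hat y)\|\hat z\|}{2\|M(\hat y)\|}\Big\},\qquad\|Q-Q'\|\le p .
$$
Then $\hat z^TM(c)q(c,\hat z)\le-\gamma(c)\|\hat z\|^2/2$, so $\hat y$ is a minimum-phase output.

For $\|\hat z\|\ge p$ we have $q'=-\lambda\hat z$ and $Q'=0$. Therefore
$$
\frac d{dt}\big(\|\hat z\|-p\big)\le-\lambda\big(\|\hat z\|-p\big)+p\|w\|
$$
in this region, which implies~\eqref{iss}. The two changes of coordinates in Steps~1 and~3 fix $\cE$ pointwise, and each moves points by less than $p/2$. This gives the remaining assertions. \done

\subsection{Proofs of Theorem~3, Corollary~1, and Remark~\ref{two}}
{\em Necessity in Theorem~3.} Write $\tilde f_0=f_0'+r_0$ and $\tilde F=F'+r$. If $x\in\cE$, then $\tilde f_0\in\im\tilde F$ at $\Phi(x)$. Letting $\varepsilon\to0$ and using $\operatorname{rank}F'=m$, we get $x\in\cE'$.

For a small tolerance, the matrix $\tilde N=N'(I-\tilde F\tilde F^+)$ is close to $N'$ and has kernel $\im\tilde F$. Hence $(\tilde N\circ\Phi)D\Phi=\Gamma N$ for a continuous invertible matrix function $\Gamma$ on $\R^n$, and
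$$
\Gamma\nu=(\tilde N\tilde f_0)\circ\Phi .
$$
Given $C$, choose the tolerance so that $\|\Gamma\nu-\nu'\|<\|\nu'\|$ on $C$. Then $\Gamma\nu$ is homotopic to $\nu'$ on $C$. Since $\R^n$ is contractible, $\Gamma$ is homotopic to $I$ or to a constant reflection. This proves b).

{\em Sufficiency in Theorem~3.} Choose a smooth $\eta$ with $0<\eta<\varepsilon/8$, and put $\Omega=\{\|\nu'\|>\eta\}$. By a), $\nu\ne0$ on $\Omega$. Apply b) to $C=\{\|\nu'\|\ge\eta\}$, and reflect $N$ if necessary. Then $\nu/\|\nu\|$ and $\nu'/\|\nu'\|$ are smoothly homotopic on $\Omega$. By homotopy lifting, there is a smooth family $\Gamma_t:\Omega\to SO(n-m)$ with
$$
\Gamma_0=I,\qquad \Gamma_1\nu/\|\nu\|=\nu'/\|\nu'\|.
$$
Let $\chi$ be smooth, with values in $[0,1]$, supported in $\Omega$, and equal to $1$ where $\|\nu'\|\ge2\eta$. Define
$$
\Gamma(x)=\Big(\chi\frac{\|\nu'\|}{\|\nu\|}+(1-\chi)\frac{\eta}{1+\|\nu\|^2}\Big)\Gamma_{\chi(x)}(x),
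$$
where the last factor is $I$ outside $\Omega$. This matrix is smooth and invertible. Where $\|\nu'\|\ge2\eta$ we have $\Gamma\nu=\nu'$, and elsewhere $\|\Gamma\nu\|\le2\eta$. Thus $\|\Gamma\nu-\nu'\|<\varepsilon/2$ everywhere.

Put
$$
G=F'JF^++(N')^T\Gamma N,
$$
where $J=\operatorname{diag}(\pm1,1,\dots,1)$ is chosen so that $\det G>0$. For $v^0=J\big(v+(F')^+f_0'\big)-F^+f_0$, a direct computation gives
$$
G(f_0+Fv^0)=f_0'+F'v+(N')^T(\Gamma\nu-\nu').
$$
The matrix $G$ is smoothly homotopic to $I$, and $L=\R^n$. So Theorem~4 and~\eqref{P}, with the regular feedback $u=v^0+K(f_0+Fv^0)$, complete the proof. \done

{\em Proof of Corollary~1.} For a controllable linear system, we may take $\nu'$ to be a surjective linear map. So $\cE'$ is an $m$-dimensional subspace, and we can choose coordinates with $\cE=\cE'$. The set $\R^n\setminus\cE$ deformation retracts onto a small sphere normal to $\cE$, centered at a point where $D\nu$ has full rank. On this sphere, both $\nu$ and $\nu'$ are homotopic to linear isomorphisms of the normal space onto $\R^{n-m}$. Two such isomorphisms are homotopic up to a reflection, so Theorem~3 applies.

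At an equilibrium with controllable linearization $(A,B)$, the matrix $D\nu=NA$ has rank $n-m$. So $\nu$ is a part of a local coordinate system. A small coordinate box is diffeomorphic to $\R^n$ and satisfies the hypotheses of the first assertion. \done

{\em Proof of Remark~\ref{two}.} We use the monotonicity of holonomy for contact structures, cf.~\cite{ET}. Suppose that the reduction exists. For a small tolerance, the image of $\Delta$ under $\Phi$ is spanned on the slab $0\le x_1,x_2\le1$ by fields
$$
X_1=\partial_1+a\,\partial_3,\quad X_2=\partial_2+b\,\partial_3,
$$
with $|a|<1/8$ and $|b+x_1|<1/8$. The sign of $\det(X_1,X_2,[X_1,X_2])$ does not depend on the frame of the distribution. It is preserved by $\Phi$, which is close to the identity and hence preserves orientation. For the original system this sign is positive, so $c=X_1b-X_2a>0$.

Define $h(s,t)$ on $[0,1]^2$ by
$$
h(0,0)=0,\quad h_t(0,t)=b(0,t,h),\quad h_s=a(s,t,h).
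$$
Then $h(1,0)<1/8$ and $h(1,1)>h(0,1)-1/8>-1/4$. The function $e=b(s,t,h)-h_t$ satisfies $e(0,t)=0$ and $e_s=c+(\partial_3a)\,e$, so $e(1,t)>0$. Hence $h_t(1,t)<-7/8$, and $h(1,1)<-3/4$. This is a contradiction. \done

\end{document}
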